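\documentclass[11pt,a4paper]{article}
\title{A Direct Proof that Conditional Independence\\ is Closed in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corr}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cd}{\,|\,}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathbb{A}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sF}{\mathbb{F}}
\newcommand{\sH}{\mathbb{H}}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the known theorem that, on any measurable space, the probability measures making two fixed $\sigma$-algebras conditionally independent given a third form a closed set in total variation. The proof verifies the defining product formula directly, by integrating one bounded function under two measures. It needs neither compactness nor any convergence of conditional probabilities.
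\end{abstract}

\section{Introduction}
Conditional independence can be lost in a weak limit \citep[pp.\ 38--39]{lauritzen:96}, but not in a total variation limit. The latter fact is Theorem~1 of \citet{lauritzen:24} and, stated for product spaces, Lemma~A.1 of \citet{cheridito:23}. A related statement for conditional kernels appears in \citet[Sec.\ 17]{sakthivadivel:26}.

Both Lauritzen and Cheridito and Eckstein begin by replacing the definition of conditional independence with the equivalent condition $P(A\cd \sB\vee\sH)=P(A\cd\sH)$. Lauritzen then extracts a subsequence of the conditional probabilities $P_n(A\cd\sH)$ that converges weakly in $L_2(P)$, and identifies its limit on a generating class of $\sB\vee\sH$. Cheridito and Eckstein show that the equation between the two conditional probabilities is stable in the limit. Another possible route is through a convergence theorem for conditional expectations under varying measures, of the kind found in \citet{landers:72}.

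The proof below uses none of these tools. It works from the definition, and the only limit it takes is the one in the hypothesis. The idea is to multiply two residuals, \emph{one centred under the approximating measure and the other under the limiting measure}.

Products of residuals are familiar from the conditional independence tests of \citet{shah:20} and \citet{scheidegger:22}. Such a product has the correct mean as soon as one of its factors is correctly centred, a property known as double robustness; see for example \citet{robins:08} and \citet[Sec.\ 2.2]{zhang:24}. Our contribution is the observation that this property, used once for each factor, proves the theorem.

\section{Preliminaries}
Throughout, $(\Omega,\sF)$ is an arbitrary measurable space and $\sA,\sB,\sH$ are sub-$\sigma$-algebras of $\sF$. We write $\E_Q$ for expectation under a probability measure $Q$ on $\sF$, and $Q(F\cd\sH)$ for an $\sH$-measurable version of $\E_Q(\one_F\cd\sH)$. By truncation, we take this version to have values in $[0,1]$ at every point of $\Omega$.

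By definition, $\sA\cip\sB\cd\sH$ holds under $Q$ if, for each $A\in\sA$ and $B\in\sB$,
$$
Q(A\cap B\cd\sH)=Q(A\cd\sH)\,Q(B\cd\sH)\qquad Q\text{-a.s.}
$$
The total variation distance is $\Vert P-Q\Vert=\sup_{F\in\sF}|P(F)-Q(F)|$. For a measurable function $g$ with $|g|\le 1$ it gives the usual bound
\begin{equation}\label{eq:tv}
\left|\int g\,\dd P-\int g\,\dd Q\right|
=\left|\int_{-1}^{1}\{P(g>t)-Q(g>t)\}\,\dd t\right|
\le 2\Vert P-Q\Vert .
\end{equation}

\section{The main result}
\begin{theorem}\label{thm:main}
Suppose that $P,P_1,P_2,\ldots$ are probability measures on $(\Omega,\sF)$ with $\Vert P-P_n\Vert\to0$. If $\sA\cip\sB\cd\sH$ holds under every $P_n$, then it holds under $P$.
\end{theorem}

\begin{proof}
Fix $A\in\sA$ and $B\in\sB$, and put
$$
U_n=P_n(A\cd\sH),\qquad V=P(B\cd\sH),\qquad g_n=(\one_A-U_n)(\one_B-V).
$$
Since $U_n$ and $V$ are bounded and $\sH$-measurable, under any probability measure $Q$ we have, almost surely,
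$$
\E_Q(g_n\cd\sH)=Q(A\cap B\cd\sH)-U_n\,Q(B\cd\sH)-Q(A\cd\sH)\,V+U_nV.
$$
For $Q=P_n$ this is zero: the first two terms cancel by conditional independence, and the last two by the definition of $U_n$. For $Q=P$ the second and fourth terms cancel, leaving
$$
C=P(A\cap B\cd\sH)-P(A\cd\sH)\,P(B\cd\sH),
$$
which does not depend on $n$. As $|g_n|\le1$, the bound (\ref{eq:tv}) gives, for all $H\in\sH$,
$$
\left|\int_H C\,\dd P\right|
=\left|\int_H g_n\,\dd P-\int_H g_n\,\dd P_n\right|
\le 2\Vert P-P_n\Vert\to0 .
$$
Taking $H=\{C>0\}$ and $H=\{C<0\}$ shows that $C=0$ $P$-a.s.
\end{proof}

No relation between the null sets of $P$ and $P_n$ is needed, because under $P$ the function $U_n$ enters only as some $\sH$-measurable function with values in $[0,1]$, and the same is true of $V$ under $P_n$.

For completeness we also derive Corollary~1 of \citet{lauritzen:24}.

\begin{corr}
Suppose that the probability measures $P,P_1,P_2,\ldots$ on $(\Omega,\sF)$ have densities $f,f_1,f_2,\ldots$ relative to a $\sigma$-finite measure $\mu$, and that $f_n\to f$ $\mu$-a.e. If $\sA\cip\sB\cd\sH$ holds under every $P_n$, then it holds under $P$.
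\end{corr}

\begin{proof}
We use the argument of \citet{scheffe:47}. Since $f-f_n$ has integral zero, $\Vert P-P_n\Vert=\int(f-f_n)^+\,\dd\mu$. The integrand is at most $f$, so this tends to zero by dominated convergence, and Theorem~\ref{thm:main} applies.
\end{proof}

The proof of Theorem~\ref{thm:main} also yields an explicit estimate. Let $P$ be any probability measure, and let $Q$ be one under which $\sA\cip\sB\cd\sH$. Using $Q$ in place of $P_n$ and the sign of $C$ in place of $\one_H$, we obtain
$$
\E_P\bigl|P(A\cap B\cd\sH)-P(A\cd\sH)\,P(B\cd\sH)\bigr|\le 2\Vert P-Q\Vert
$$
for all $A\in\sA$ and $B\in\sB$.

\section{Acknowledgements}
The theorem and its corollary are taken from \citet{lauritzen:24}, who credits the theorem to a personal communication from A.~Klenke in 2006.

\end{document}
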